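\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathbb J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{A Single Noisy Oscillator Determines Every Connected Undirected Kuramoto Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise correlators of a linearized network reveal the couplings between measured agents, but in general leave the hidden part of the network undetermined. We show that for phase oscillators this limitation comes from the linearization. Consider a connected, undirected Kuramoto network whose agents all receive independent noise of the same kind and strength, white or Ornstein--Uhlenbeck. We prove that the probability law of the time series of any one agent determines the number of agents, all natural frequencies and all coupling strengths, up to relabeling. There are no exceptional networks. The result follows from a classification of all real-analytic periodic forces with symmetric Jacobian: under such noise, the law of one coordinate determines the subsystem coupled to it, up to a rigid motion. With inertia, the network result extends to directed analytic couplings of phase differences and to unequal damping and noise, provided every agent influences the measured one. For white-noise Kuramoto networks with known bounds on the parameters, we obtain a consistent estimator from one stationary record. We do not bound how the required record length grows with the size of the network.
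\end{abstract}

\maketitle

\begin{quotation}
A sensor attached to one agent of a network records fluctuations that have passed through all the others. How much of the network do these fluctuations remember? In the linear approximation they may remember almost nothing, since very different hidden networks can produce the same statistics. We show that in symmetrically coupled, uniformly noisy oscillator networks they remember everything. Noise drives the hidden agents apart even when they are identical and symmetrically placed, and the nonlinear coupling transmits their individual motions to the multi-time correlators of the measured agent.
\end{quotation}

\section{Introduction}

The coupling network of a power grid, a neural circuit or a population of chemical oscillators is often known only through the motion of its agents. Usually few of these agents are measured, and the number of the others is unknown. Before an inference method is designed, one should know which features of the network such data determine at all.

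When all agents are measured, the network can be inferred from their response to probing~\cite{Timme} or from correlators of their noisy motion~\cite{Ren}. Tyloo, Delabays and Jacquod~\cite{TDJ} treated partial measurements of systems with a symmetric Jacobian, linearized about a stable state. They showed that velocity correlators give the direct couplings and the short geodesic distances between measured agents. Further results on the measured subnetwork are found in Refs.~\onlinecite{Matta,Vu}. The hidden subnetwork is in general beyond the reach of linear theory, because linear changes of the hidden coordinates leave the data unchanged~\cite{GW,Vu}. It can be recovered under structural assumptions, such as hidden leaders attached to distinct followers~\cite{Tyloo26}, a set of sensors that resolves the graph metrically~\cite{BILL}, or a random graph with polynomially many participants~\cite{AHK}. Other methods estimate only the number of agents~\cite{Haehne,TD}.

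Nonlinearity is known to help. Generic neural networks are determined by their response to controlled inputs~\cite{AS}. Nonlinear networks with known topology and known excitations can be identified from few measured nodes~\cite{VH,VaH}. Delay embedding recovers a generic deterministic system up to an unknown change of coordinates~\cite{Takens}. For diffusions, identifiability has been proved when the observation is an injective function of the state~\cite{Hasan}, and analyzed for partially observed near-linear models~\cite{Browning}. These results do not cover a passive observer of one agent in a network of unknown size and topology. Genericity is also a serious restriction here. It gives no guarantee for unweighted graphs, identical oscillators or networks with symmetries, and in these cases synchronization can hide the network from a noiseless measurement.

In this manuscript we keep the symmetry assumption and the noise model of Ref.~\onlinecite{TDJ}, and drop the linearization. For analytic periodic forces we determine exactly when two systems produce the same statistics at one agent. It follows that one agent determines every connected network in this class.

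\section{Results}

Our main statement is a uniqueness theorem for realizations, in the spirit of those of Kalman and Sussmann for controlled systems~\cite{Kalman,Sussmann}. Here the inputs are unknown noises, and the only remaining freedom is a rigid motion. For networks, this motion is a relabeling of the agents combined with a shift of their phases. We state the results, explain the mechanism, and show which assumptions cannot be dropped. Proofs are given in Appendix A.

\subsection{Noisy phase dynamics.}

Consider $n$ agents with phases $x=(x_1,\dots,x_n)$ obeying
\begin{equation}\label{eq:dyn}
\dot x=F(x)+\xi(t).
\end{equation}
Throughout, $F$ is real analytic and $2\pi$-periodic in each phase, and $\J_{ij}(x)=-\partial F_i/\partial x_j$. Let $\eta_i$ be independent unit Gaussian white noises. The noise in Eq.~(\ref{eq:dyn}) is either \emph{white}, $\xi_i=\sigma\eta_i$, or \emph{colored},
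\begin{equation}
\dot\xi_i=-\gamma\xi_i+\sqrt{2\gamma}\,\xi_0\,\eta_i ,
\end{equation}
with amplitude $\xi_0$ and correlation time $1/\gamma$. The parameters $\sigma,\xi_0,\gamma$ are positive and unknown. We also consider \emph{inertial} dynamics,
\begin{equation}\label{eq:swing}
\ddot x_i+\gamma_i\dot x_i=F_i(x)+\sigma_i\eta_i,\qquad \gamma_i\ge0,\quad\sigma_i>0,
\end{equation}
which includes the swing equations of power grids after division by the masses.

We assume neither a fixed point nor weak noise. The initial law is arbitrary and unknown, except that $\xi(0)$ or $\dot x(0)$, where present, has finite moments of all orders. Only agent 1 is measured. Two systems are \emph{indistinguishable} if their processes $x_1(t)\bmod2\pi$, $0\le t\le T$, have the same law for some $T>0$. Primes always refer to the second system.

\subsection{What one agent determines.}

Suppose that $\J(x)$ is symmetric for all $x$. Let the \emph{visible space} $E$ be the smallest subspace of $\R^n$ that contains the first basis vector $e_1$ and is invariant under every $\J(x)$. By symmetry $E^\perp$ is invariant too. The component $F_E$ of $F$ along $E$ therefore depends only on the projection of $x$ on $E$, and this projection evolves autonomously.

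\begin{theorem}\label{thm:main}
Consider two systems (\ref{eq:dyn}), with any numbers of agents, whose forces are analytic and periodic with symmetric Jacobians. Let both have white noise, or both colored noise. The following are equivalent.
\begin{enumerate}
\item[(i)] For some initial laws, the systems are indistinguishable.
\item[(ii)] Their noise parameters are equal, and there is an affine isometry $\phi$ of $E$ onto $E'$, with linear part $O$, such that
\begin{equation}\label{eq:iso}
F'_{E'}(\phi(y))=O\,F_E(y),\qquad \phi(y)_1=y_1 \bmod 2\pi .
\end{equation}
\end{enumerate}
\end{theorem}

The theorem does not require pairwise interactions. It also applies out of equilibrium, since the mean of $F$ need not vanish.

\subsection{Complete network reconstruction.}

Now let
\begin{equation}\label{eq:net}
F_i(x)=\omega_i-\sum_{j\ne i}f_{ij}(x_i-x_j),
\end{equation}
where the unknown functions $f_{ij}$ are analytic and $2\pi$-periodic with zero mean. Agent $j$ \emph{drives} agent $i$ if $f_{ij}\not\equiv0$. We call the network \emph{connected} if a chain of such links leads from every agent to agent 1. We call it \emph{reciprocal} if $f_{ji}(s)=-f_{ij}(-s)$, which makes $\J$ symmetric.

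\begin{theorem}\label{thm:net}
Consider two connected networks (\ref{eq:net}), and assume that either
\begin{enumerate}
\item[(a)] both are reciprocal and obey Eq.~(\ref{eq:dyn}), both with white or both with colored noise; or
\item[(b)] both obey Eq.~(\ref{eq:swing}), reciprocal or not.
\end{enumerate}
If they are indistinguishable, then $n=n'$, and there are a relabeling $i\mapsto i'$ that fixes agent 1 and constants $\theta_i$ such that
\begin{equation}\label{eq:concl}
\omega'_{i'}=\omega_i,\qquad f'_{i'j'}(s+\theta_i-\theta_j)=f_{ij}(s).
\end{equation}
All noise and damping parameters agree under the same relabeling.
\end{theorem}

The constants $\theta_i$ express the freedom to choose the origin of each hidden phase. For the undirected Kuramoto model, $f_{ij}=a_{ij}\sin$ with $a_{ij}=a_{ji}\ge0$, Eq.~(\ref{eq:concl}) gives $a'_{i'j'}=a_{ij}$. In particular, any one of a set of identical noisy oscillators on a connected unweighted graph determines that graph up to isomorphism.

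\subsection{Hidden phases from multi-time correlators.}

The first step of the proof shows where the information is stored. Take white noise with $\sigma^2=2$, so that the generator is $L=\Delta+F\cdot\nabla$. Differentiating multi-time correlators of $x_1$ gives the average of $A1$ for every operator $A$ built from $L$, $\cos x_1$ and $\sin x_1$ by sums and products. One such operator is
\begin{equation}
P=\tfrac12\cos x_1\,[L,\sin x_1]-\tfrac12\sin x_1\,[L,\cos x_1]=\partial_1+\tfrac12F_1 .
\end{equation}
When $\J$ is symmetric, all derivatives cancel in the next commutator:
\begin{equation}
[L,P]=\partial_1V,\qquad V=\tfrac14|F|^2+\tfrac12\nabla\cdot F .
\end{equation}
The right-hand side is multiplication by a function that involves hidden phases. Its powers are available as well, so the data determine its whole distribution.

Collect all functions that can be reached in this way. They form an algebra closed under $(g,h)\mapsto\nabla g\cdot\nabla h$. We prove that on a torus the gradients of such an algebra span a fixed linear subspace, whose Euclidean geometry the algebra determines. If this subspace were coupled to its complement, a further commutator would produce a function outside the algebra. Hence it contains the visible space. Symmetries of the network only make the algebra identify finitely many points with each other, and the proof takes this into account.

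\subsection{Necessity of nonlinearity, noise and reciprocity.}

Take a Kuramoto network with $\omega=0$ in which $a_{1j}=1$ for all $j>1$, with arbitrary symmetric couplings among the hidden agents. Linearize it about $x=0$ and put $S=\sum_{j>1}x_j$. Then
\begin{equation}
\dot x_1=S-(n-1)x_1+\xi_1,\qquad \dot S=(n-1)x_1-S+\sum_{j>1}\xi_j .
\end{equation}
None of the $(n-1)(n-2)/2$ hidden couplings appears, whereas by Theorem~\ref{thm:net} the nonlinear dynamics determines all of them.

Next keep the nonlinearity, remove the noise from the hidden agents, and start them in phase. They stay in phase whatever agent 1 does, and their mutual couplings are again invisible.

Finally, Theorem~\ref{thm:net}(a) fails without reciprocity. Let
\begin{equation}
\dot x_1=-a\sin(x_1-x_2)+\sqrt2\,\eta_1,\qquad \dot x_2=\sqrt2\,\eta_2 .
\end{equation}
The stationary density is $\rho\propto\exp[\frac a2\cos(x_1-x_2)]$. The time-reversed process has drift $-F+2\nabla\log\rho=(0,a\sin(x_1-x_2))$. Thus, for every $a$, the stationary process $x_1$ has the law of a freely diffusing phase. This is a circular version of the Brownian Burke property~\cite{OY}. By Theorem~\ref{thm:net}(b), any positive inertia removes the ambiguity.

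\subsection{Slow sampling and finite records.}

\begin{corollary}\label{cor}
Consider stationary dynamics with white noise.
\begin{enumerate}
\item[(a)] Among connected reciprocal networks with $\omega=0$, the conclusion of Theorem~\ref{thm:net} already follows if the samples $x_1(k\tau)\bmod 2\pi$, $k\ge0$, have the same law for one $\tau>0$, however large.
\item[(b)] Fix $\sigma$ and $M$. Consider connected undirected Kuramoto networks with $|\omega_i|\le M$ and $a_{ij}\in\{0\}\cup[1/M,M]$. There is an estimator that uses one record of $x_1$ on $[0,T]$ and no bound on $n$, with the following property. For every $n$ there are $K,\kappa>0$ such that, for every such network of $n$ agents and every $T\ge K$, with probability at least $1-KT^{-1/4}$ it returns the correct graph and all $\omega_i,a_{ij}$ within $KT^{-\kappa}$, up to relabeling.
\end{enumerate}
\end{corollary}

\section{Discussion}

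We have shown that the statistics of one agent determine an entire connected network of noisy phase oscillators, under reciprocity and uniform noise for first-order dynamics, and without these two conditions for inertial dynamics. The measurement is passive, the number of agents need not be known, and the conclusion holds for all parameter values. Within these models, the degeneracies of linear inference disappear once the nonlinear terms are kept.

The results concern the information contained in the data, and they do not give an efficient algorithm. The constants in Corollary~\ref{cor} are not explicit, and we expect distant agents and weak noise to require very long records. The proof uses both analyticity and periodicity. Quantitative bounds and an extension to nonperiodic couplings remain open.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
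\section*{Appendix A. Methods}

We fix two indistinguishable systems. Generating operators from the generator and the observation is an idea borrowed from the estimation algebra of nonlinear filtering~\cite{BC}. Lemma~\ref{lem:flat} is related to the correspondence between algebras of polynomials and equidistant partitions of spheres~\cite{MR}. No result from these works is needed.

\subsection{Normal forms.}

If $\J$ is symmetric, then $F=\nabla W$, where $W$ is the sum of a linear and a periodic function.

For white noise, the quadratic variation of $x_1$ gives $\sigma=\sigma'$. We rescale time so that $\sigma^2=2$. With $\psi=e^{W/2}$, the usual ground-state transformation gives, on $\R^n$,
\begin{equation}\label{eq:L1}
\psi L\psi^{-1}=\Delta-V,\qquad V=\Delta\psi/\psi ,
\end{equation}
and $V$ is periodic.

The other two models can be written as
\begin{equation}
\dot x=v,\qquad \dot v=b(x)-C(x)v+\sqrt2\,\eta ,
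\end{equation}
with $C$ symmetric. For colored noise, the quadratic variation of $\dot x_1$ determines $\gamma\xi_0^2$, which we set to 1 by rescaling time. Then $b=\gamma F$ and $C=\gamma+\J$. For Eq.~(\ref{eq:swing}) we measure $x_i$ in units of $s_i=\sigma_i/\sqrt2$, noting that $s_1=s_1'$ by quadratic variation. Then $C={\rm diag}(\gamma_i)$ and
\begin{equation}\label{eq:b}
s_ib_i=\omega_i-\sum_{j\ne i}f_{ij}(s_ix_i-s_jx_j).
\end{equation}
For both models we take $\psi=\exp(\frac12b\cdot v-\frac14v\cdot Cv)$. The generator $L$ then satisfies
\begin{align}
\psi L\psi^{-1}&=v\cdot\nabla_x+\Delta_v-V,\label{eq:L2}\\
V&=(v\cdot\nabla_x)\left(\tfrac12b\cdot v-\tfrac14v\cdot Cv\right)+\tfrac14|b-Cv|^2-\tfrac12{\rm tr}\,C.\label{eq:V2}
\end{align}

We put $s_i=1$ for Eq.~(\ref{eq:dyn}). In every case the position ranges over a flat torus, and the measured phase is $s_1x_1$.

\subsection{Operators determined by the data.}

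Let $\cR$ be the real unital algebra of pairs $(A,A')$ of differential operators, one for each system, generated by $(L,L')$ and by multiplication by the sine and cosine of the measured phase. It has countable dimension. Let $\cA\subset\cR$ consist of the pairs in which both operators are multiplications by functions of position. These functions are analytic and periodic. We say that an expression belongs to $\cR$ if the pair obtained by forming it in both systems does.

Let $\mu,\mu'$ be the laws of the two states at time $T/2$. Their position marginals have full support, because the additive noise follows any smooth control approximately with positive probability. Call two positions, in the same torus or not, \emph{equivalent} if every element of $\cA$ takes the same value at them.

\begin{lemma}\label{lem:alg}
(a) $\int A1\,d\mu=\int A'1\,d\mu'$ for all $(A,A')\in\cR$.
(b) $\cA$ is closed under $\Gamma(g,h)=\nabla g\cdot\nabla h$.
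(c) Every position of either system is equivalent to a position of the other.
\end{lemma}

\begin{proof}
(a) Let $\chi_0,\dots,\chi_m$ be trigonometric polynomials in the measured phase. Evaluate them at times $T/2$, $T/2+t_1$, $T/2+t_1+t_2,\dots$, and take the expectation of the product. For small $t_j\ge0$ it is the same in both systems. Differentiate $k_m$ times at $t_m=0$, then $k_{m-1}$ times at $t_{m-1}=0$, and so on. By Dynkin's formula the result is
\[
\int\chi_0L^{k_1}\chi_1\cdots L^{k_m}\chi_m\,d\mu .
\]
The formula applies because all functions that occur are smooth, periodic in $x$ and polynomial in $v$, and all moments of $v$ are finite. These products span $\cR$.

(b) For white noise, $[[L,g],h]=2\Gamma(g,h)$. Otherwise $[L,g]$ is multiplication by $\dot g=v\cdot\nabla g$, and $[[L,\dot g],\dot h]=2\Gamma(g,h)$.

(c) By (a), any finite family of elements of $\cA$ has the same joint moments in both systems. Being bounded, it has the same law, and hence the same range. Compactness of the tori extends this to all of $\cA$.
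\end{proof}

\subsection{Rigidity on a torus.}

\begin{lemma}\label{lem:flat}
There are subspaces $H\subset\R^n$ and $H'\subset\R^{n'}$, spanned by wave vectors of the respective tori, and an affine isometry identifying $H'$ with $H$, with the following properties. Let $y$ denote the projection of the position on $H$, in either system.
\begin{enumerate}
\item[(a)] Both components of any element of $\cA$ are the same function of $y$.
\item[(b)] There are $h_1,\dots,h_r\in\cA$, $r=\dim H$, whose Gram matrix $G_{kl}=\Gamma(h_k,h_l)$ has determinant $\delta\not\equiv0$.
\item[(c)] If $y,\tilde y\in H$ are equivalent and $\delta(y)\ne0$, then some affine isometry $\phi$ of $H$ maps $y$ to $\tilde y$ and satisfies $g\circ\phi=g$ for all $g\in\cA$.
\end{enumerate}
\end{lemma}

We call an affine isometry of $H$ that fixes every $g\in\cA$ a \emph{symmetry}.

\begin{proof}
\emph{Step 1: equivalence propagates along straight lines.} For $g,h\in\cA$ put $Q_m(g,h)=\nabla^mg\,(\nabla h,\dots,\nabla h)$. Since $\nabla^2h\,\nabla h=\frac12\nabla\Gamma(h,h)$,
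\[
Q_{m+1}(g,h)=\Gamma\big(h,Q_m(g,h)\big)-\frac{d}{d\epsilon}\Big|_{\epsilon=0}Q_m\big(g,h+\tfrac\epsilon2\Gamma(h,h)\big).
\]
A polynomial in $\epsilon$ with values in $\cA$ has its coefficients in $\cA$. By induction, $Q_m(g,h)\in\cA$ for all $m$. These are the derivatives at $t=0$ of the analytic function $t\mapsto g(x+t\nabla h(x))$. For equivalent points $x,\tilde x$ we therefore have
\begin{equation}\label{eq:lines}
g\big(x+t\nabla h(x)\big)=g\big(\tilde x+t\nabla h(\tilde x)\big),\qquad t\in\R .
\end{equation}
Let $H_x=\{\nabla h(x):h\in\cA\}$. By Lemma~\ref{lem:alg}(b), the map $O:\nabla h(x)\mapsto\nabla h(\tilde x)$ is a well-defined linear isometry of $H_x$ onto $H_{\tilde x}$. Eq.~(\ref{eq:lines}) becomes
\begin{equation}\label{eq:planes}
g(x+u)=g(\tilde x+Ou),\qquad u\in H_x .
\end{equation}

\emph{Step 2: $H_x$ is constant where its dimension is maximal.} Work in one system. Let $\dim H_x=r$ be maximal, and choose $h_1,\dots,h_r$ with independent gradients at $x$. Near $x$ their gradients span all gradients from $\cA$. Their local level set through $x$ is thus a manifold of equivalent points, with tangent space $H_x^\perp$.

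Take $w\in H_x^\perp$ and a curve $\zeta(s)$ in this level set that leaves $x$ with velocity $w$. Fix $h\in\cA$, and put $u=\nabla h(x)$ and $S=\nabla^2h(x)$. By Eq.~(\ref{eq:lines}), $g(\zeta(s)+t\nabla h(\zeta(s)))$ does not depend on $s$. Its first two derivatives at $s=0$ give
\begin{align*}
\nabla g(x+tu)\cdot(w+tSw)&=0,\\
\nabla^2g(x+tu)\,(w+tSw,w+tSw)&={\cal O}(t),\qquad t\to\infty .
\end{align*}
On a torus there are times $t\to\infty$ along which $x+tu\to x$. Divide the two equations by $t$ and $t^2$ and pass to the limit. The first gives $\nabla g(x)\cdot Sw=0$ for all $g$, so $S$ preserves $H_x^\perp$. The second, with $g=h$, gives $w\cdot S^3w=0$ for all $w\in H_x^\perp$. As $S$ is symmetric, it vanishes on $H_x^\perp$, and its range lies in $H_x$.

This holds at every point near $x$. The derivatives of the frame $\nabla h_1,\dots,\nabla h_r$ therefore lie in its own span, so the span is a constant subspace $H$ near $x$. For $w\perp H$ and $g\in\cA$, the analytic function $\partial_wg$ vanishes on an open set, hence everywhere. The wave vectors in the Fourier series of the elements of $\cA$ consequently lie in $H$, and they span it.

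\emph{Step 3: conclusion.} Define $H'$ likewise. By Lemma~\ref{lem:alg}(c) and Step 1, $\dim H'=r$. Apply Eq.~(\ref{eq:planes}) to $x$ and an equivalent position of the second system. This gives the identification and (a). Part (b) holds by construction, and (c) is Eq.~(\ref{eq:planes}) within one system.
\end{proof}

Since $\cA$ contains the sine and cosine of the measured phase, $e_1\in H$. The identification and all symmetries preserve that phase modulo $2\pi$.

\subsection{Localization and conditioning.}

Call $y$ \emph{regular} if $\delta(y)\ne0$. Regular points are dense, and at each of them $\nabla g(y)$ takes every value in $H$ as $g$ ranges over $\cA$. On the regular set, let $\cR_\delta$ and $\cA_\delta$ consist of the elements of $\cR$ and $\cA$ multiplied on the left by powers of $1/\delta$. The identity
\[
A\delta^{-1}=\delta^{-1}A+\delta^{-1}[\delta,A]\,\delta^{-1}
\]
and induction on the order of $A$ show that $\cR_\delta$ is an algebra. We will repeatedly use the following fact.

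\medskip\noindent
\emph{Closure principle.} If an element of $\cR_\delta$ is multiplication by a function of position in both systems, then this function depends only on $y$, is the same in both systems, and is invariant under symmetries.
\medskip

Indeed, its product with a power of $\delta$ belongs to $\cR$. By continuity this product is a multiplication everywhere, so it belongs to $\cA$, and Lemma~\ref{lem:flat} applies.

The entries $G^{kl}$ of $G^{-1}$ belong to $\cA_\delta$. So do the functions $\nabla^2g\,(\nabla h_k,\nabla h_l)$ for $g\in\cA$, by polarization of $Q_2$.

\begin{lemma}\label{lem:fiber}
There are a regular point $y_0$ and probability measures $\nu,\nu'$ on the two state spaces such that
\[
\int A1\,d\nu=\int A'1\,d\nu'\qquad\text{for all }(A,A')\in\cR_\delta .
\]
Under each measure, $y$ takes finitely many values, all of them images of $y_0$ under symmetries.
\end{lemma}

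\begin{proof}
Represent positions in bounded fundamental domains. Let $\Pi(y)$ list the values of a countable basis of $\cA$. Lemma~\ref{lem:alg}(a) applies to $gA$ for all $g\in\cA$ and $A\in\cR$. By the Stone--Weierstrass theorem, $\Pi$ has the same law in both systems, and the conditional expectations of $A1$ and $A'1$ given $\Pi$ agree almost surely.

The event $\delta\ne0$ has positive probability and $\cR$ has countable dimension. We can thus choose one value of $\Pi$ with $\delta\neq0$ at which all these identities hold and both conditional laws are carried by the corresponding level set. Call these laws $\nu,\nu'$. On the level set $\delta$ is a nonzero constant, so the identities extend to $\cR_\delta$. The level set is closed, and it is discrete in $H$ because $(h_1,\dots,h_r)$ is a chart near each of its points. It therefore meets a bounded set in finitely many points. Lemma~\ref{lem:flat}(c) provides the symmetries.
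\end{proof}

From now on, operators are written after conjugation by $\psi$ and $\psi'$, as in Eqs.~(\ref{eq:L1}) and (\ref{eq:L2}). Multiplications are unchanged, and $A1$ in Lemma~\ref{lem:fiber} becomes $\psi^{-1}A\psi$. We write $x=(y,z)$ with $z\in H^\perp$.

\subsection{White noise.}

We need a standard consequence of the maximum principle. Suppose that $\psi_1>0$ and $\psi_2$ are eigenfunctions of $\Delta-V$ with eigenvalues $c_1,c_2$, and that $q=\psi_2/\psi_1$ is periodic under a full lattice. If $c_1=c_2$ or $\psi_2>0$, then $q$ is constant. Indeed,
\begin{equation}\label{eq:mp}
\Delta q+2\nabla\log\psi_1\cdot\nabla q=(c_2-c_1)q .
\end{equation}
If $q>0$, evaluation at a maximum and at a minimum gives $c_1=c_2$. The strong maximum principle then applies.

\emph{Step 1: the potentials split and agree on $H$.} For $g\in\cA$ we have $\Delta g=\sum G^{kl}\nabla^2g\,(\nabla h_k,\nabla h_l)\in\cA_\delta$. Hence $\cR_\delta$ contains
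\[
Y_g=\nabla g\cdot\nabla_y=\tfrac12\big([L,g]-\Delta g\big),\qquad Z_k=\sum_lG^{kl}Y_{h_l}.
\]
The $Z_k$ are the coordinate vector fields of the local chart $(h_1,\dots,h_r)$. Thus $\cR_\delta$ contains $\Delta_y=\sum G_{kl}Z_kZ_l+\sum(\Delta h_k)Z_k$, and also
\[
[L-\Delta_y,Y_g]=[\Delta_z-V,Y_g]=\nabla g\cdot\nabla_yV .
\]
By the closure principle,
\[
V=V_0(y)+V_1(z),\qquad V'=V_0(y)+V_1'(z'),
\]
and $V_0\circ\phi-V_0$ is constant for every symmetry $\phi$.

\emph{Step 2: the forces split.} Since $H$ is spanned by integer vectors, both $H$ and $H^\perp$ contain full lattices of periods. The operator $\Delta_y-V_0$ commutes with $\Delta-V$. Hence $(\Delta_y-V_0)\psi$, like $\psi$, is annihilated by $\Delta-V$, and its ratio to $\psi$ is periodic. By Eq.~(\ref{eq:mp}), $(\Delta_y-V_0)\psi=c\psi$ for a constant $c$.

Apply Eq.~(\ref{eq:mp}) again, now on $H$, to $\psi(\cdot,z)$ and $\psi(\cdot,0)$. It shows that $\psi$ is the product of a function $\psi_0(y)$ and a function of $z$. Therefore $H$ is invariant under $\J$, and $F_H=2\nabla\log\psi_0$. The same holds for the second system, with a function $\psi_0'$.

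\emph{Step 3: the forces agree up to a symmetry.} Apply Lemma~\ref{lem:fiber} to all monomials $Z^\alpha$. Symmetries preserve the $h_k$, so they commute with $Z^\alpha$. We obtain finitely many symmetries $\phi_j,\phi'_k$ and constants $w_j,w'_k>0$ for which the two sides of
\begin{equation}\label{eq:mix}
\sum_jw_j\,\psi_0\circ\phi_j=\sum_kw'_k\,\psi'_0\circ\phi'_k
\end{equation}
have the same Taylor series at $y_0$. Here $w_j$ is the $\nu$-probability of $y=\phi_j(y_0)$ divided by $\psi_0(\phi_j(y_0))$, and similarly for $w'_k$. By analyticity, Eq.~(\ref{eq:mix}) holds on all of $H$.

The translations that are symmetries form a group $\Lambda$, which is discrete because $\delta\not\equiv0$. It contains the period lattices in $H$ of both systems, and it is preserved by the linear part of every symmetry. For a suitable integer $N$, each term in Eq.~(\ref{eq:mix}) is therefore an exponential $e^{\lambda\cdot y}$ times a positive $N\Lambda$-periodic function.

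Choose $u\in H$ such that distinct exponents $\lambda$ have distinct products $\lambda\cdot u$. Comparing the growth of the two sides along $y=tu$, $t\to\infty$, shows that some $\psi_0\circ\phi_j$ and some $\psi_0'\circ\phi'_k$ have the same exponent. They are positive eigenfunctions of $\Delta_y-V_0$ with periodic ratio, so they are proportional. The symmetry $\phi=\phi'_k\circ\phi_j^{-1}$, with linear part $O$, thus satisfies
\begin{equation}\label{eq:H}
F'_H\circ\phi=O\,F_H .
\end{equation}

\subsection{Colored noise and inertia.}

Let $p$ be the projection of $v$ on $H$, so that $p=\sum G^{kl}\dot h_k\nabla h_l$. For $g\in\cA$ this formula shows that $\nabla^2g\,(p,p)\in\cR_\delta$. Since $[L,\dot g]=2\nabla g\cdot\nabla_v+\nabla^2g\,(p,p)$, the operator $X_g=\nabla g\cdot\nabla_v$ belongs to $\cR_\delta$. Eq.~(\ref{eq:L2}) gives
\begin{align*}
[X_g,L]&=\nabla g\cdot\nabla_x-(\nabla^2g\,v)\cdot\nabla_v-X_gV,\\
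[X_g,[X_g,L]]&=-X_{\Gamma(g,g)}-X_g^2V .
\end{align*}
Hence multiplication by $m_g=X_g^2V$ belongs to $\cR_\delta$. We write $u=\nabla g(y)$.

\emph{Colored noise.} Eq.~(\ref{eq:V2}) with $b=\gamma F$ and $C=\gamma+\J$ gives
\begin{equation}
m_g=\tfrac32\nabla^3W(u,u,v)+\tfrac12|\J u|^2+\tfrac12\gamma^2|u|^2 .
\end{equation}
Apply the closure principle to $[X_g,m_g]=\frac32\nabla^3W(u,u,u)$. The restriction of the tensor $\nabla^3W$ to $H$ depends only on $y$, is common to both systems, and is invariant under symmetries.

For fixed $e\in H$ and $w\perp H$ it follows that $\partial_e^3(w\cdot F)=0$. Since $F$ is bounded, $\partial_e(w\cdot F)=0$. Thus $H$ is invariant under $\J$, and $F_H$ depends only on $y$. The bounded field $F_H-F'_H$ has vanishing second derivatives, so it is constant. For the same reason, a symmetry changes $F_H$ only by a constant. Finally, the closure principle applies to
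\[
m_g-\sum_{kl}G^{kl}\dot h_k\,[X_{h_l},m_g]=\tfrac12|\J u|^2+\tfrac12\gamma^2|u|^2 .
\]
As $\J=\J'$ on $H$, we get $\gamma=\gamma'$, and hence $\xi_0=\xi_0'$.

\emph{Inertial networks.} Now Eq.~(\ref{eq:V2}) gives
\begin{equation}\label{eq:mg}
m_g=u\cdot(u\cdot\nabla)b+\tfrac12|Cu|^2 ,
\end{equation}
and the closure principle applies directly. If $e_i\in H$, then $\partial_ib_i$ depends only on $y$, so its wave vectors lie in $H$. By Eq.~(\ref{eq:b}), they include a nonzero multiple of $s_ie_i-s_je_j$ for every $j$ that drives $i$. Hence $e_j\in H$. By connectedness $H=\R^n$, and likewise $H'=\R^{n'}$.

For each fixed vector $u$, expression (\ref{eq:mg}) is then the same in both systems. Averaging over $y$ gives $C^2=C'^2$, and so $C=C'$, both being positive semidefinite. It follows that $b-b'$ has an antisymmetric Jacobian. Such a field is affine, and being bounded it is constant. The same argument shows that a symmetry preserves $C$ and changes $b$ only by a constant.

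\emph{The constant force.} In both models we have reached the following situation. The subspace $H$ is invariant under $C$ and $C'$. On $H$ they coincide, depend only on $y$, and are invariant under symmetries. Subtracting means over $H$, we can write
\[
b_H=\tilde b(y)+\beta,\qquad b'_H=\tilde b(y)+\beta',
\]
where the field $\tilde b$ is invariant under symmetries and $\beta,\beta'$ are constant vectors. Now
\[
\sum_{m\ge0}\frac{t^m}{m!}\,\psi^{-1}X_g^m\psi
=\exp\left[\tfrac t2u\cdot\beta\right]\,
\exp\left[\tfrac t2u\cdot(\tilde b-Cp)-\tfrac{t^2}4u\cdot Cu\right].
\]
On the orbit of $y_0$ under symmetries, the functions $u\cdot\tilde b$, $u\cdot Cu$, $u\cdot C\nabla h_l$ and $G^{kl}$ are constant. There the second exponential is a power series in $t$ whose coefficients are fixed polynomials in the $\dot h_k$, the same in both systems. Divide by it and compare coefficients. On this orbit, $(u\cdot\beta)^m$ and $(u\cdot\beta')^m$ equal $\psi^{-1}A\psi$ and $\psi'^{-1}A'\psi'$ for some $(A,A')\in\cR_\delta$.

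By Lemma~\ref{lem:fiber}, the law of $\beta\cdot\nabla g$ under $\nu$ equals that of $\beta'\cdot\nabla g$ under $\nu'$. Letting $g$ range over linear combinations of the $h_k$, the same holds for the vectors $(\beta\cdot\nabla h_k)_k$ and $(\beta'\cdot\nabla h_k)_k$. Hence there are points $y,y'$ in the orbit with $\beta\cdot\nabla h_k(y)=\beta'\cdot\nabla h_k(y')$ for all $k$. Let $\phi$ be a symmetry that maps $y$ to $y'$. Its linear part $O$ maps $\nabla h_k(y)$ to $\nabla h_k(y')$, so $O\beta=\beta'$. Therefore, on $H$,
\begin{equation}\label{eq:H2}
b'_H\circ\phi=O\,b_H,\qquad (C'\circ\phi)\,O=O\,C .
\end{equation}
For colored noise this gives Eq.~(\ref{eq:H}).

\subsection{Proofs of the theorems.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). We have shown that the noise parameters agree, and that $H$ and $H'$ contain $e_1$ and are invariant under the Jacobians. Thus $E\subset H$ and $E'\subset H'$. The isometry in Eq.~(\ref{eq:H}) preserves the measured phase, so $Oe_1=e_1$. It intertwines the Jacobians, so $OE=E'$. Restricting $\phi$ to $E$ and projecting on $E'$ gives Eq.~(\ref{eq:iso}).

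Conversely, assume (ii). Start the systems at $0$ and $\phi(0)$, with stationary noise. The noise is isotropic, so $\phi$ maps the law of the motion in $E$ to that in $E'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
In case (a), if $e_i\in E$ then $\nabla F_i(x)=-\J(x)e_i\in E$ for all $x$. Its Fourier coefficients show that $e_i-e_j\in E$ whenever $j$ drives $i$. Hence $E=\R^n$, and likewise $E'=\R^{n'}$. For this proof, write $b=F$ in case (a).

In both cases, Theorem~\ref{thm:main} or Eq.~(\ref{eq:H2}) now gives $n=n'$ and an affine isometry with $b'\circ\phi=Ob$ and $Oe_1=e_1$. Suppose that $Oe_i=e_{i'}$ and $s_i=s'_{i'}$, as holds for $i=1$. Then $b'_{i'}\circ\phi=b_i$, so $O$ maps the wave vectors of $b_i$ to those of $b'_{i'}$. If $j$ drives $i$, this yields
\[
k\,O(s_ie_i-s_je_j)=k'(s_ie_{i'}-s'_{j'}e_{j'})
\]
for some $j'\ne i'$ and nonzero integers $k,k'$. The component along $e_{i'}$ gives $k=k'$. Hence $s_j=s'_{j'}$ and $Oe_j=e_{j'}$.

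By connectedness, $O$ is a permutation matrix. Comparing Fourier coefficients in $b'_{i'}\circ\phi=b_i$ gives Eq.~(\ref{eq:concl}), with the $\theta_i$ given by the translation part of $\phi$. In case (b), the relation $C'O=OC$ matches the damping rates.
\end{proof}

\subsection{Sampling and estimation.}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) For $\omega=0$ the dynamics is reversible. Its transition operators $P_t$ are positive self-adjoint contractions, and $P_t=(P_\tau)^{t/\tau}$. Approximate $s^{t/\tau}$ by polynomials, uniformly on $[0,1]$. This expresses every multi-time correlator as a limit of linear combinations of sampled correlators, with coefficients that do not depend on the network. Theorem~\ref{thm:net} then applies.

(b) Enumerate the products $\exp[{\rm i}\sum_jk_jx_1(t_j)]$ with integers $k_j$ and rational $t_j\ge0$, in such a way that the $l$th uses times in $[0,l]$. Let $c_l$ be its stationary mean. Let $\hat c_l$ be its sliding average over the record, with $\hat c_l=0$ for $l>T/2$. Put $d(c,\hat c)=\sum_l2^{-l}|c_l-\hat c_l|$. The estimator returns an admissible network with the fewest agents among those with $d(c,\hat c)\le T^{-1/4}$, and an arbitrary network if there is none.

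The admissible parameters for $n$ agents form a finite union $\Theta_n$ of compact boxes. On $\Theta_n$ the transition densities at time 1 are uniformly bounded below, so mixing is uniformly exponential. The mean square error of $\hat c_l$ is thus at most $K(1+l)/T$. By Markov's inequality, the true network is a candidate with probability at least $1-KT^{-1/4}$, after increasing $K$. On that event, the output has at most $n$ agents and lies within $2T^{-1/4}$ of the truth in the distance $d$.

Each $c_l$ is real analytic in the parameters. Indeed, they enter $L$ linearly through a first-order perturbation of the Laplacian, and the stationary density belongs to a simple isolated eigenvalue~\cite{Kato}. By Theorem~\ref{thm:net}, $d$ vanishes only between relabelings of one network. By compactness, it is bounded below between networks of at most $n$ agents whose graphs, rooted at agent 1, differ. The output therefore has the correct graph for large $T$.

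The ring of analytic functions on a compact box is Noetherian~\cite{Frisch}. Finitely many of the equations $c_l(\vartheta)=c_l(\vartheta')$ thus imply all of them on $\Theta_n\times\Theta_n$. The \L ojasiewicz inequality~\cite{BM} states that if $\Phi,\Psi$ are continuous subanalytic functions on a compact subanalytic set, and $\Psi$ vanishes wherever $\Phi$ does, then $|\Psi|\le K|\Phi|^{\epsilon}$ for some $K,\epsilon>0$. Take for $\Phi$ the finite sum of the $|c_l(\vartheta)-c_l(\vartheta')|^2$, and for $\Psi$ the distance between $\vartheta$ and $\vartheta'$ minimized over relabelings. This gives the error bound $KT^{-\kappa}$.
\end{proof}

\end{document}
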